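# What the Loop Check of Propositional Plausible Logic Computes

Claude

*Autonomous unpublished manuscript*

## Abstract

Billington's Propositional Plausible Logic (PPL) is designed to weigh evidence without numbers. To stop its proofs from looping, it keeps a history of the rules already used. We determine what this device does to the conclusions of finite theories. It has no effect on the algorithm $\pi$, but it makes the ambiguity blocking algorithm $\beta$ count. When presumptions discredit each other along the edges of a graph, $\beta$ accepts exactly the least set of presumptions that maximises its number of members minus its number of neighbours. In particular $\beta$ takes majority votes.

Provability by $\beta$ or by $\psi$ is PSPACE-complete, even when all rules consist of literals. With function-free variables, each of these algorithms expresses exactly the PSPACE properties of finite structures, with no order supplied. The conclusions of PPL lie between two well-founded bounds. For literal theories without axioms, every literal that the bounds leave open can be made provable, or unprovable, by duplicating atoms. The lower bound itself satisfies Billington's 2017 principles of plausible reasoning.

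## 1. Introduction

Reasoning with rules that have exceptions often goes round in circles. Whether one witness should be believed may depend on whether a second should be, and the second may depend on the first. A logic whose algorithms must terminate has to break such circles somehow.

Propositional Plausible Logic (PPL) (Billington, 2017) breaks them with a *history*, which records the rules used so far on a branch of a proof. The history is the last ingredient added to PPL, and its only stated purpose is to prevent looping. PPL is meant to be non-numeric, and nothing in its definition compares the sizes of two sets. We ask what the history does to the conclusions.

Our first aim is to describe its effect. We show the following for finite theories.

1. The conclusions of each algorithm lie between a lower and an upper well-founded bound, both defined without histories. For the cautious algorithm $\pi$ the bounds coincide.
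2. For literal theories without axioms the bounds are exact. Any literal that they leave open can be decided either way by duplicating atoms.
3. When presumptions discredit each other along the edges of a graph $G$, the algorithm $\beta$ accepts exactly the least set $S$ of vertices that maximises $|S|-|N(S)|$, where $N(S)$ is the set of neighbours of $S$. So two witnesses beat one, and 101 beat 100.

Our second aim is to measure the power that the history gives.

4. Provability by $\beta$ or by $\psi$ is PSPACE-complete, even for literal theories without axioms. Provability by $\pi$ is $\Theta^p_2$-complete, and takes polynomial time for literals in literal theories.
5. If rules may contain variables but no function symbols, then $\beta$ and $\psi$ each express exactly the PSPACE properties of finite structures. No order on the structures is needed.
6. The principles of Billington (2017) force neither the counting nor the PSPACE-hardness, because the lower bound also satisfies them.

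Section 2 recalls PPL, and Section 3 defines the further concepts we need. Section 4 reviews related work, and Section 5 works through two examples. The theorems are stated and discussed in Section 6, and Section 7 concludes. The appendices contain the proofs.

## 2. Propositional Plausible Logic (PPL)

This section summarises Section 5 of Billington (2017). The empty set is $\{\}$, the complement of a literal $l$ is ${\sim}l$, and $H{+}x$ abbreviates $H\cup\{x\}$.

A **rule** $r$ has a finite set $A(r)$ of formulas as antecedents, a consequent $c(r)$, and an arrow that makes it strict ($\to$), defeasible ($\Rightarrow$), or warning ($\leadsto$). A plausible description $\mathcal P=(R,>)$ consists of a set $R$ of rules and an acyclic priority relation $>$ on $R$. Its strict rules are generated from a satisfiable set $Ax$ of clauses, called axioms. If $Ax$ is empty there are no strict rules. Otherwise one of them is $\{\}\to\bigwedge Ax$, and this is the only one when all the axioms are literals.

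Throughout this article a **theory** is a plausible description in which $Ax$ and $R$ are finite.

**Definition 2.1.** Suppose $(R,>)$ is a theory, $R'\subseteq R$, and $f$ is a formula.

1. $R^s_d$ is the set of strict and defeasible rules in $R$ other than $\{\}\to\bigwedge Ax$.
2. $R'[f]=\{r\in R' : Ax\cup\{c(r)\}$ is satisfiable and $Ax\cup\{c(r)\}\models f\}$.

The factual algorithm $\varphi$ proves $f$ iff $Ax\models f$. From now on $\alpha$ and $\gamma$ range over the other six algorithms, $\pi,\psi,\beta,\beta',\psi',\pi'$. The **co-algorithm** of $\alpha$ is $\alpha'$, where $\alpha''=\alpha$.

**Definition 2.2.** Suppose $r\in R^s_d[f]$. The **foes** of $r$ are as follows.

1. If $\alpha\in\{\pi,\psi,\beta,\beta'\}$ then $Foe(\alpha,f,r)=\{s\in R[\neg f] : s\not<r\}$.
2. $Foe(\psi',f,r)=\{s\in R[\neg f] : s>r\}$.
3. $Foe(\pi',f,r)=\{\}$.

A **tagged rule** is a pair $\alpha r$ with $r\in R$, and $T$ is the set of all tagged rules. A **history** is a subset of $T$. Billington's histories are sequences with tags $\alpha$ and $\alpha'$ only. Neither the order nor the presence of other tags affects the next definition.

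**Definition 2.3.** If $F$ is a finite set of formulas then $(\alpha,H)\vdash F$ iff $(\alpha,H)\vdash f$ for every $f$ in $F$. If $f$ is a formula then $(\alpha,H)\vdash f$ iff either $Ax\models f$ or some $r$ in $R^s_d[f]$ satisfies both (1) and (2).

1. $\alpha r\notin H$ and $(\alpha,H{+}\alpha r)\vdash A(r)$.
2. Every $s$ in $Foe(\alpha,f,r)$ is either
   - **team defeated**: some $t$ in $R^s_d[f]$ has $t>s$, $\alpha t\notin H$, and $(\alpha,H{+}\alpha t)\vdash A(t)$; or
   - **disabled**: $\alpha's\notin H$ and $(\alpha',H{+}\alpha's)\nvdash A(s)$.

We write $\alpha\vdash f$ for $(\alpha,\{\})\vdash f$, and $\mathcal P(\alpha)$ for $\{f:\alpha\vdash f\}$.

Each recursive step enlarges the history. By *induction on histories* we mean induction on $|T-H|$.

A theory is **literal** iff its axioms, and the antecedents and consequents of its non-strict rules, are literals. In such a theory, if the atom of a literal $l$ does not occur in $Ax$, then $R[l]$ is just the set of rules with consequent $l$.

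## 3. Bounds, Conflicts, and Variables

### 3.1 Reasoning without a History

To see what the history does we need a reading of Definition 2.3 that has none. We obtain one from the alternating fixpoint of Van Gelder (1993). Below, $X$ holds the tagged rules that may be used as support, and $Y$ holds those that cannot be disabled.

**Definition 3.1.** Suppose $X,Y\subseteq T$.

1. $Ok(\alpha,f,X,Y)$ holds iff either $Ax\models f$, or there is an $r$ in $R^s_d[f]$ with $\alpha r\in X$ such that for every $s$ in $Foe(\alpha,f,r)$, either $\alpha's\notin Y$ or some $t$ in $R^s_d[f]$ has $t>s$ and $\alpha t\in X$.
2. $\Phi(X,Y)=\{\alpha r\in T : Ok(\alpha,f,X,Y)$ for every $f$ in $A(r)\}$.
3. $\Gamma(Y)$ is the least fixed point of $X\mapsto\Phi(X,Y)$.
4. $W_0=\{\}$, $U_k=\Gamma(W_k)$, and $W_{k+1}=\Gamma(U_k)$.

Both $Ok$ and $\Phi$ are increasing in $X$ and decreasing in $Y$. So $\Gamma$ is decreasing, and
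$$W_0\subseteq W_1\subseteq\dots\subseteq U_1\subseteq U_0 .$$
Let $W$ and $U$ be the limits of the two sequences. Then $W=\Gamma(U)=\Phi(W,U)$ and $U=\Gamma(W)=\Phi(U,W)$.

**Definition 3.2.** The **well-founded bounds** for $\alpha$ are
$$Low(\alpha)=\{f:Ok(\alpha,f,W,U)\}\quad\text{and}\quad Up(\alpha)=\{f:Ok(\alpha,f,U,W)\}.$$

### 3.2 Duplication

A duplication replaces each atom by one or more copies, each with the same kinds of evidence for and against it as the original.

**Definition 3.3.** Let $\mathcal P$ and $\mathcal P^*$ be literal theories without axioms, over finite sets $At$ and $At^*$ of atoms. Let $h$ map $At^*$ onto $At$, and extend $h$ to literals and rules by renaming atoms. Then $(\mathcal P^*,h)$ is a **duplication** of $\mathcal P$ iff both of the following hold.

1. For each literal $l$ over $At^*$, $h$ maps the rules of $\mathcal P^*$ with consequent $l$ onto the rules of $\mathcal P$ with consequent $h(l)$.
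2. $r>s$ in $\mathcal P^*$ iff $h(r)>h(s)$ in $\mathcal P$.

A literal or rule $x$ is called a **copy** of $h(x)$.

### 3.3 Conflict Theories

**Definition 3.4.** Let $G=(V,E)$ be a finite directed graph whose vertices are atoms. The **conflict theory** $\mathcal P_G$ has no axioms, an empty priority relation, and the following rules.

1. For each vertex $v$, the presumption $r_v:\ \{\}\Rightarrow v$.
2. For each arc $(v,u)$, the objection $s_{vu}:\ \{u\}\Rightarrow\neg v$.

The theory $\mathcal P^>_G$ has the same rules, with $s_{vu}>r_v$ for each arc $(v,u)$.

An undirected graph has no loops, and each of its edges is regarded as two opposite arcs. For such a graph and $S\subseteq V$, let $N(S)$ be the set of vertices with a neighbour in $S$, and let
$$d(S)=|S|-|N(S)|.$$
The function $d$ is supermodular, so the sets that maximise it are closed under intersection. The least of them is denoted by $\ker(G)$ (Levit & Mandrescu, 2011a).

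### 3.4 Variables

Billington (2017) ends by suggesting that variables be added in the manner of Prolog. We use the simplest version of this idea, in which a rule stands for its ground instances.

**Definition 3.5.** Let $\sigma$ be a finite relational vocabulary.

1. A **scheme** $\Sigma$ is a finite set of defeasible rules with a priority relation. Its antecedents and consequents are first-order literals without constants or function symbols. No predicate of $\sigma$ occurs in a consequent. A 0-ary predicate $q$ outside $\sigma$ is distinguished.
2. Let $\mathfrak A$ be a finite non-empty $\sigma$-structure. The axioms of the theory $\Sigma(\mathfrak A)$ are the ground $\sigma$-literals true in $\mathfrak A$. Its non-strict rules are the instances of the rules of $\Sigma$ over the domain of $\mathfrak A$. Instances inherit priorities, and we admit only schemes for which the inherited relation is always acyclic.
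3. $\Sigma$ **expresses** a class $Q$ of finite $\sigma$-structures **under** $\alpha$ iff $Q=\{\mathfrak A:\alpha\vdash q$ in $\Sigma(\mathfrak A)\}$.

## 4. Some Related Logics and Games

Standard propositional Defeasible Logic has linear complexity (Maher, 2001). Well-founded Defeasible Logics were defined by Maher and Governatori (1999) and by Maier and Nute (2010). Our lower bound carries their idea over to the inference conditions of PPL. What is new is its relationship with the history.

Billington (2026) defines a first-order Plausible Logic that retains histories but has a revised list of algorithms and principles. Our theorems concern the 2017 definitions. We know of no earlier classification of the complexity or expressive power of either logic.

In the games of abstract argumentation it is well known that rules about repetition matter (Modgil & Caminada, 2009). Forbidding the proponent to repeat a move gives the grounded semantics. Forbidding the opponent is the basis of the game for credulous preferred reasoning. We shall see that on conflict theories PPL in effect forbids both.

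The resulting game is a form of *geography*. Two players take turns to move a token along an arc to a vertex not yet visited, and a player who cannot move loses. Deciding the winner is PSPACE-complete for bipartite directed graphs (Lichtenstein & Sipser, 1980). For undirected graphs the winner is determined by maximum matchings (Fraenkel, Scheinerman, & Ullman, 1993). We borrow the strategy of playing along a matching from that work.

Sets that maximise $d$ were studied by Zhang (1990). Levit and Mandrescu proved that $\ker(G)$ is contained in every maximum independent set of $G$ (2011a). They also proved that it is the intersection of those sets when $G$ is bipartite (2011b). Some non-monotonic logics maximise the number of satisfied defaults by design (Benferhat, Cayrol, Dubois, Lang, & Prade, 1993), but PPL has no such instruction.

Hypothetical Datalog expresses the PSPACE queries on unordered databases by guessing an order (Bonner, 1990), and we use that idea. Hypothetical Datalog has an operator that stores a fact. PPL has none, so our task is to write to the history, and read from it, using ordinary rules.

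## 5. Examples

### 5.1 The Witnesses Example

Suppose $m\ge1$ witnesses assert $p$ and $n\ge1$ witnesses deny it. We are told the following.

1. Each witness is usually reliable.
2. If a witness is reliable then each witness who disagrees is usually unreliable.
3. What a reliable witness says is usually true.

Let the atoms $y_1,\dots,y_m$ and $z_1,\dots,z_n$ say that the corresponding witnesses are reliable. Statements (1) and (2) form the conflict theory of the complete bipartite graph on these two groups. Statement (3) adds the rules $\{y_i\}\Rightarrow p$ and $\{z_j\}\Rightarrow\neg p$. There are no priorities, and no rule has more than one antecedent.

Let $m=2$ and $n=1$, and write $a,b,c$ for $y_1,y_2,z_1$.

**Evaluation 5.1.** $\beta\vdash a$

1. $\beta\vdash a$ iff $(\beta',\{\beta's_{ac}\})\nvdash c$.
2. The latter holds if the foe $s_{cb}$ is not disabled, that is, if $(\beta,\{\beta's_{ac},\beta s_{cb}\})\vdash b$.
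3. That holds iff $(\beta',\{\beta's_{ac},\beta s_{cb},\beta's_{bc}\})\nvdash c$.
4. This is so, because $\beta s_{cb}$ is in the history and hence $s_{cb}$ cannot be disabled.

If $b$ is removed then step 2 has to use $a$ instead. This fails because $\beta's_{ac}$ is in the history. So the second witness changes the verdict.

In general, $\ker$ of the graph is the larger group, and is empty when $m=n$. The rules from statement (3) are never used in evaluating a witness. So by Theorem 6.3 below,
$$\beta\vdash p\ \text{ iff }\ m>n,\qquad\text{and}\qquad\beta\vdash\neg p\ \text{ iff }\ n>m .$$
All of these theories are duplications of the one with $m=n=1$.

### 5.2 The Quarrel Example

Let $G$ be a single edge joining $a$ and $b$. Consider $\mathcal P^>_G$, and let $\alpha\in\{\psi,\beta\}$.

**Evaluation 5.2.** $\alpha\vdash\neg a$

1. Since $s_{ab}>r_a$, the rule $s_{ab}$ has no foes. So $\alpha\vdash\neg a$ iff $(\alpha,\{\alpha s_{ab}\})\vdash b$.
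2. That holds iff $(\alpha',\{\alpha s_{ab},\alpha's_{ba}\})\nvdash a$.
3. This is so, because $\alpha s_{ab}$ is in the history.

By symmetry $\alpha\vdash\neg b$. So $\alpha$ concludes $\neg a$, whose only support is $\{b\}\Rightarrow\neg a$, while also concluding $\neg b$. The history can therefore produce a conclusion that has no supporting rule with provable antecedents.

## 6. Properties of Histories

We begin by locating the formulas that the history can affect.

**Theorem 6.1 (Bounds).** Suppose $\mathcal P$ is a theory.

1. $Low(\alpha)\subseteq\mathcal P(\alpha)\subseteq Up(\alpha)$.
2. If $\alpha\in\{\pi,\pi'\}$ then $Low(\alpha)=\mathcal P(\alpha)=Up(\alpha)$.

So the history never overturns a well-founded verdict, and for $\pi$ it is only a device for termination. The next theorem shows that the bounds cannot be tightened without distinguishing a theory from its duplications.

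**Theorem 6.2 (Duplication).** Suppose $\mathcal P$ is a literal theory without axioms, and $l$ is a literal over its atoms.

1. $l\in Low(\alpha)$ iff $\alpha$ proves every copy of $l$ in every duplication of $\mathcal P$.
2. $l\in Up(\alpha)$ iff $\alpha$ proves some copy of $l$ in some duplication of $\mathcal P$.

For symmetric conflicts we can say exactly how the open questions are settled.

**Theorem 6.3 (Counting).** Suppose $G$ is a finite undirected graph and $v$ is a vertex. Consider either $\mathcal P_G$ with $\alpha\in\{\beta,\beta'\}$, or $\mathcal P^>_G$ with $\alpha\in\{\psi,\beta,\beta',\psi'\}$.

1. $\alpha\vdash v$ iff $v\in\ker(G)$.
2. If $\alpha\vdash v$ then $v$ is in every maximum independent set of $G$. The converse holds when $G$ is bipartite.
3. $v\in Up(\alpha)$; and $v\in Low(\alpha)$ iff $v$ has no neighbour.

A maximum independent set keeps as many presumptions as can be kept without conflict. By part 2, $\beta$ is sound for that numerical policy on these theories, and complete for it when the dispute has two sides. By part 3, all of this counting is due to the history.

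We turn to the cost. An instance of *$\alpha$-provability* is a theory, with its axioms and all its rules listed, together with a formula. The class $\Theta^p_2$ consists of the problems solvable in polynomial time with one round of parallel queries to an NP oracle.

**Theorem 6.4 (Complexity).**

1. Membership of $Low(\alpha)$ and of $Up(\alpha)$ is in $\Theta^p_2$. For literals in literal theories it is decidable in polynomial time.
2. If $\alpha\in\{\pi,\pi'\}$ then $\alpha$-provability is $\Theta^p_2$-complete. For literals in literal theories it is decidable in polynomial time.
3. If $\alpha\in\{\psi,\beta,\beta',\psi'\}$ then $\alpha$-provability is PSPACE-complete. Hardness holds for atoms in literal theories with no axioms and at most one antecedent per rule. For $\beta$ and $\beta'$ it holds even if, in addition, $>$ is empty.

The theories in part 3 lie within the language that standard Defeasible Logic handles in linear time. Priorities are needed for $\psi$, because $\psi$ and $\pi$ prove the same formulas when $>$ is empty (Billington, 2017).

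**Theorem 6.5 (Expressive Power).** Suppose $\alpha\in\{\psi,\beta,\beta',\psi'\}$, and $Q$ is a class of finite non-empty $\sigma$-structures closed under isomorphism. Then some scheme expresses $Q$ under $\alpha$ iff $Q$ is in PSPACE. One scheme serves for all four algorithms.

Thus majority is only one of the numerical properties that PPL can test. For instance, there is a fixed scheme that proves $q$ iff the number of individuals is even, and another that proves $q$ iff it is prime. Function-free logic programs under the well-founded semantics stay within fixpoint logic (Van Gelder, 1993), which cannot express even cardinality without an order (Abiteboul, Hull, & Vianu, 1995). So schemes under $\beta$ cannot in general be translated into such programs.

Finally, histories can be dispensed with.

**Theorem 6.6 (Principles without Histories).** On finite theories, the logic whose three algorithms prove $\{f:Ax\models f\}$, $Low(\pi)$, and $Low(\beta)$ satisfies all the principles in Section 3 of Billington (2017). The informal principles of Representation and Evidence hold in the same sense as they do for PPL.

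## 7. Conclusion

The history of PPL was introduced to make proofs terminate. For $\pi$ that is all it does. For $\beta$ and $\psi$ it also decides the questions that well-founded reasoning leaves open. On symmetric conflict theories it decides them by counting, and in general it gives these algorithms the full power of polynomial space.

A user who regards a majority of witnesses as a preponderance of evidence may welcome this. A user who wants conclusions to be unaffected by duplication, or who objects to the Quarrel Example, can use the lower bound and keep the 2017 principles.

We have not examined which of these results carry over to the revised algorithms of Billington (2026).

# The Appendices

## Appendix A. Proof of Theorems 6.1 and 6.2

For a history $H$ define
$$X_H=\{\alpha r\in T-H:(\alpha,H{+}\alpha r)\vdash A(r)\}\quad\text{and}\quad Y_H=X_H\cup H .$$

**Lemma A.1.**

1. $(\alpha,H)\vdash f$ iff $Ok(\alpha,f,X_H,Y_H)$.
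2. If $x\in T-H$, then $x\in X_H$ iff $x\in\Phi(X_{H+x},Y_{H+x})$.

**Proof**

In Definition 2.3, the recursive conditions on $r$ and $t$ say that $\alpha r\in X_H$ and $\alpha t\in X_H$. A foe $s$ is disabled iff $\alpha's\notin Y_H$. This proves (1). Part (2) is (1) applied to the antecedents of $x$ with the history $H{+}x$.

**EndProofLemA.1**

**Proof of Theorem 6.1 (Bounds)**

(1) Call a pair $(L,M)$ with $L\subseteq M\subseteq T$ *safe* iff $L\subseteq X_H\subseteq M$ for every $H\subseteq M-L$. The pair $(\{\},T)$ is safe.

*Claim 1. If $(L,M)$ is safe, $x\in M-L$, and $x\in\Phi(L,M)$, then $(L{+}x,M)$ is safe.*

Take $H\subseteq M-(L{+}x)$. Then $L\subseteq X_H\subseteq M$, so we need only show $x\in X_H$. Since $H{+}x\subseteq M-L$, we have $L\subseteq X_{H+x}$ and $Y_{H+x}\subseteq M$. Hence $x\in\Phi(L,M)\subseteq\Phi(X_{H+x},Y_{H+x})$. By Lemma A.1(2), $x\in X_H$.

*Claim 2. If $(L,M)$ is safe and $L\subseteq\Gamma(L)\subseteq M$, then $(L,\Gamma(L))$ is safe.*

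It suffices to show that $X_H\subseteq\Gamma(L)$ for every $H\subseteq M-L$. We use induction on histories. Take $x\in X_H$, so that $x\in M-H$. If $x\in L$ then $x\in\Gamma(L)$. Otherwise $H{+}x\subseteq M-L$. Then $X_{H+x}\subseteq\Gamma(L)$ by induction, and $L\subseteq Y_{H+x}$ by safety. So
$$x\in\Phi(X_{H+x},Y_{H+x})\subseteq\Phi(\Gamma(L),L)=\Gamma(L).$$
This proves Claim 2.

By Claim 2, $(W_0,U_0)$ is safe. Suppose $(W_k,U_k)$ is safe, and let $W_k\subseteq L\subsetneq W_{k+1}$. Since $W_{k+1}$ is the least fixed point of $\Phi(\cdot,U_k)$, the set $\Phi(L,U_k)$ is contained in $W_{k+1}$ but not in $L$. Also $W_{k+1}\subseteq U_k$. So repeated use of Claim 1 shows that $(W_{k+1},U_k)$ is safe. Claim 2 then shows that $(W_{k+1},U_{k+1})$ is safe.

Hence $(W,U)$ is safe. Taking $H=\{\}$ gives $W\subseteq X_{\{\}}=Y_{\{\}}\subseteq U$. Part (1) follows from Lemma A.1(1) and the monotonicity of $Ok$.

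(2) Since $\pi'$ has no foes, the elements of $\Gamma(Y)$ tagged $\pi'$ do not depend on $Y$. So $W$ and $U$ have the same elements tagged $\pi'$. The elements of $\Gamma(Y)$ tagged $\pi$ depend only on the elements of $Y$ tagged $\pi'$. So $W$ and $U$ also have the same elements tagged $\pi$. Therefore $Low(\alpha)=Up(\alpha)$ for $\alpha\in\{\pi,\pi'\}$.

**EndProofThm6.1**

**Proof of Theorem 6.2 (Duplication)**

Let $(\mathcal P^*,h)$ be a duplication of $\mathcal P$, and let $h$ preserve tags. By Definition 3.3, for each literal $m$ over $At^*$,
$$Ok(\alpha,m,h^{-1}X,h^{-1}Y)\text{ in }\mathcal P^*\quad\text{iff}\quad Ok(\alpha,h(m),X,Y)\text{ in }\mathcal P.$$
So $h^{-1}$ commutes with $\Phi$, and hence with $\Gamma$. Therefore the limits for $\mathcal P^*$ are $h^{-1}W$ and $h^{-1}U$. It follows that a copy of $l$ is in either bound for $\mathcal P^*$ iff $l$ is in the same bound for $\mathcal P$. By Theorem 6.1, this gives "only if" in (1) and "if" in (2).

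For the converses, fix an algorithm $\gamma$. We build a duplication that favours $\gamma$ over $\gamma'$. From here on $Ok$, $\Phi$, $W$, and $U$ refer to $\mathcal P$. Let $Z_0=\{\}$ and $Z_{k+1}=\Phi(Z_k,W)$, and choose $n$ such that $Z_n=U$.

An *index* is either the symbol $\bullet$, or a pair $(e,k)$ with $e\in R\cup\{\star\}$ and $0\le k\le n$. For each literal $m$ over $At$ and each index $i$, take a new atom and let $h$ map it to the atom of $m$. Let $[m,i]$ be the literal on this new atom that $h$ maps to $m$. Note that $[m,i]$ and $[{\sim}m,i]$ have different atoms.

For each $m$ and $i$, and each rule $r$ with $c(r)\in\{m,{\sim}m\}$, include one copy of $r$, said to have index $i$. Its consequent is $[m,i]$ if $c(r)=m$, and ${\sim}[m,i]$ otherwise. Its set of antecedents is $\{[a,j]:a\in A(r)\}$, where $j$ is given by this table.

| | $c(r)=m$ | $c(r)={\sim}m$ |
|---|---|---|
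| $i=\bullet$ | $j=\bullet$ | $j=(r,n)$ |
| $i=(e,k)$ | $j=(e,\max\{k-1,0\})$ | $j=\bullet$ |

Define the priorities by Definition 3.3(2). The result is a duplication of $\mathcal P$. For $s\in R$, let $s^\flat$ be the copy of $s$ given by the top right entry of the table, so its consequent is ${\sim}[{\sim}c(s),\bullet]$.

Call a history $H$ of the duplication *orderly* iff for every $s\in R$, if $H$ contains a rule with an index $(s,k)$ then $\gamma s^\flat\in H$. We prove the following for orderly $H$, by simultaneous induction on histories.

(a) If $(\gamma',H)\vdash[m,\bullet]$ then $Ok(\gamma',m,W,U)$.

(b) Suppose that $e=\star$ or $\gamma e^\flat\in H$, and that $H$ contains no rule with an index $(e,j)$ where $j\le k$. If $Ok(\gamma,m,Z_k,W)$ then $(\gamma,H)\vdash[m,(e,k)]$.

For (a), consider Definition 2.3 for $[m,\bullet]$. Suppose a copy $t^*$ of $t$ is used successfully as support or for team defeat. Its antecedents have index $\bullet$, and $H{+}\gamma't^*$ is orderly. So by (a), $\gamma't\in\Phi(W,U)=W$.

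Now suppose a foe $s^\flat$ is disabled. Then $\gamma s^\flat\notin H$, so $H$ contains no rule with an index $(s,j)$. Also $(\gamma,H{+}\gamma s^\flat)\nvdash[a,(s,n)]$ for some $a\in A(s)$. The history $H{+}\gamma s^\flat$ is orderly and meets the conditions of (b) for the index $(s,n)$. So $Ok(\gamma,a,U,W)$ fails, and hence $\gamma s\notin\Phi(U,W)=U$. Since priorities between copies are the same as those between originals, we have $Ok(\gamma',m,W,U)$.

For (b), suppose $Ok(\gamma,m,Z_k,W)$. There are no axioms, so $k\ge1$. All rules for or against $[m,(e,k)]$ have index $(e,k)$. So none of them occurs in $H$, and adding one of them leaves $H$ orderly.

Let $t$ be a rule for $m$ with $\gamma t\in Z_k=\Phi(Z_{k-1},W)$, and let $t^*$ be its copy with consequent $[m,(e,k)]$. By (b) for $k-1$, we have $(\gamma,H{+}\gamma t^*)\vdash A(t^*)$. Let $s$ be a foe with $\gamma's\notin W=\Phi(W,U)$, and let $s^*$ be its copy with consequent ${\sim}[m,(e,k)]$. By (a), we have $(\gamma',H{+}\gamma's^*)\nvdash A(s^*)$, so $s^*$ is disabled. Hence Definition 2.3 is satisfied, and (b) holds.

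If $l\notin Low(\alpha)$, take $\gamma=\alpha'$. Then (a) gives $\alpha\nvdash[l,\bullet]$. If $l\in Up(\alpha)$, take $\gamma=\alpha$. Then (b) gives $\alpha\vdash[l,(\star,n)]$.

**EndProofThm6.2**

## Appendix B. Proof of Theorems 6.3 and 6.4

For a directed graph $G=(V,E)$, let $G^\alpha$ be the directed graph with vertex set $V\times\{\alpha,\alpha'\}$ that has an arc from $(v,\gamma)$ to $(u,\gamma')$ whenever $(v,u)\in E$. In geography the starting vertex counts as visited, and the *first player* is the one who moves from it.

**Lemma B.1.** Suppose $G$ is a finite directed graph. Consider either $\mathcal P_G$ with $\alpha\in\{\beta,\beta'\}$, or $\mathcal P^>_G$ with $\alpha\in\{\psi,\beta,\beta',\psi'\}$. Then $\alpha\vdash v$ iff the first player loses geography on $G^\alpha$ from $(v,\alpha)$.

**Proof**

Let $\gamma\in\{\alpha,\alpha'\}$ and $w\in V$. The only rule supporting $w$ is $r_w$, which has no antecedents. In each case considered, its foes are all the objections $s_{wu}$, and none of them can be team defeated. So if $H$ contains only objections, then
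$$(\gamma,H)\vdash w\quad\text{iff}\quad\text{for every arc }(w,u):\ \gamma's_{wu}\notin H\text{ and }(\gamma',H{+}\gamma's_{wu})\nvdash u.\tag{$*$}$$

Let $p_0,\dots,p_k$ be a walk in $G^\alpha$ with $p_i=(v_i,\alpha_i)$, such that $p_0,\dots,p_{k-1}$ are distinct. Put
$$H=\{\alpha_i's_{v_iv_{i+1}}:i<k\}.$$
Then $H$ contains some $\alpha_k's_{v_ku}$ iff $p_k=p_i$ for some $i<k$. So by $(*)$, if $p_k$ repeats an earlier vertex then $(\alpha_k,H)\nvdash v_k$.

Suppose $p_k$ is new. We show by downward induction on $k$ that $(\alpha_k,H)\vdash v_k$ iff the player to move after $p_0,\dots,p_k$ loses. By $(*)$, $(\alpha_k,H)\vdash v_k$ iff, for every extension of the walk by one arc, the last vertex is unprovable with the corresponding history. For an extension that repeats a vertex, and so is an illegal move, this is automatic. For a legal move it means, by induction, that the other player then wins. So the condition says that there is no winning move.

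The lemma is the case $k=0$.

**EndProofLemB.1**

**Proof of Theorem 6.3 (Counting)**

(1) Let $K=\ker(G)$. We use Lemma B.1.

Case 1: $v\in K$. Take any non-empty $S\subseteq N(K)$. Then $K-N(S)$ is a strict subset of $K$, and its neighbours lie in $N(K)-S$. Since $K$ is the least set maximising $d$,
$$d(K)>d(K-N(S))\ge d(K)-|K\cap N(S)|+|S|.$$
So $S$ has at least $|S|$ neighbours in $K-\{v\}$. By Hall's theorem there is an injection $\mu:N(K)\to K-\{v\}$ that sends each vertex to a neighbour. (This matching also appears in Levit & Mandrescu, 2011b, Theorem 3.1.)

The second player answers a move to $(u,\alpha')$ by moving to $(\mu(u),\alpha)$. The first player then always moves from $K\times\{\alpha\}$, so $\mu(u)$ is defined. The answer is legal, because $\mu$ is injective and avoids $v$, and no $(u,\alpha')$ is visited twice. So the first player loses, and $\alpha\vdash v$.

Case 2: $v\notin K$. For every $S\subseteq V-K$,
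$$d(K)\ge d(K\cup S)=d(K)+|S|-|N(S)-N(K)|.$$
By Hall's theorem there is an injection $\nu:V-K\to V-N(K)$ that sends each vertex to a neighbour.

From $(w,\alpha)$ with $w\notin K$, the first player moves to $(\nu(w),\alpha')$. This is legal, because $\nu$ is injective and no $(w,\alpha)$ is visited twice. Since $\nu(w)\notin N(K)$, every answer is again outside $K\times\{\alpha\}$. So the first player wins, and $\alpha\nvdash v$.

(2) This follows from (1) and the two results of Levit and Mandrescu stated in Section 4. Isolated vertices cause no exception, as they are in $\ker(G)$ and in every maximum independent set.

(3) Consider only the tags $\alpha$ and $\alpha'$. If $Y$ contains no objections, then $\Gamma(Y)$ contains all the tagged rules. If $Y$ contains all the tagged rules, then $\Gamma(Y)$ consists of the tagged presumptions, because the antecedent of each objection has a neighbour. So $W$ consists of the tagged presumptions, and $U$ of all the tagged rules. Now apply Definition 3.2.

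**EndProofThm6.3**

**Proof of Theorem 6.4 (Complexity)**

(1) Let $f$ range over the query and all antecedents, and let $r$ range over $R$. One round of NP queries decides all the statements $Ax\models f$, $r\in R[f]$, and $r\in R[\neg f]$. After that $\Phi$ is computable in polynomial time. Each iteration in Definition 3.1 stabilises within $|T|+1$ steps. For literals in literal theories the queries can be answered in polynomial time.

(2) The upper bounds follow from (1) and Theorem 6.1(2).

The following problem is $\Theta^p_2$-hard (Wagner, 1987). Given formulas $f_1,\dots,f_{2n}$ such that $f_i$ is satisfiable whenever $f_{i+1}$ is, decide whether the number of satisfiable ones is odd. We may suppose that no two of them share an atom. Let $q$ be a new atom. Take no axioms, no priorities, and for each odd $i$ the rule
$$\{\neg f_{i+1}\}\Rightarrow\textstyle\bigwedge\{f_i,q\}.$$

This rule is in $R[q]$ iff $f_i$ is satisfiable, and $R[\neg q]=\{\}$. If $f_{i+1}$ is unsatisfiable then $\neg f_{i+1}$ is a tautology, and so is provable. Otherwise $R[\neg f_{i+1}]=\{\}$, because $f_{i+1}$ shares no atom with any consequent, and so $\neg f_{i+1}$ is unprovable. Hence $\alpha\vdash q$ iff for some odd $i$, $f_i$ is satisfiable and $f_{i+1}$ is not. This holds iff the number of satisfiable formulas is odd.

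(3) The recursion in Definition 2.3 has depth at most $2|R|+1$. Each level needs polynomial space, including its satisfiability tests. So $\alpha$-provability is in PSPACE.

Let $G$ be a bipartite directed graph and $v$ a vertex. If $(u,\gamma)$ is reachable from $(v,\alpha)$ in $G^\alpha$, then $\gamma$ is determined by the side of $G$ that contains $u$. So geography on $G^\alpha$ from $(v,\alpha)$ is the same game as geography on $G$ from $v$. The latter is PSPACE-complete (Lichtenstein & Sipser, 1980), and PSPACE is closed under complement. Hardness follows from Lemma B.1, using $\mathcal P_G$ for $\beta$ and $\beta'$, and $\mathcal P^>_G$ for $\psi$ and $\psi'$.

**EndProofThm6.4**

## Appendix C. Proof of Theorem 6.5

We use two known results.

- PSPACE equals alternating polynomial time (Chandra, Kozen, & Stockmeyer, 1981).
- Every polynomial-time class of finite ordered structures is defined by a Datalog program whose rule bodies may use the input relations, their negations, and the relations "first", "last", and "next" of the order (Papadimitriou, 1985; Abiteboul et al., 1995, Section 17.4).

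The complements of the three order relations, and equality and inequality, are definable from the order relations in Datalog. So we may suppose that the order relations occur only positively and that equality does not occur.

**Proof of Theorem 6.5 (Expressive Power)**

For a fixed scheme, $\Sigma(\mathfrak A)$ is computable in polynomial time. So every expressible class is in PSPACE, by Theorem 6.4(3).

Conversely, suppose $Q$ is in PSPACE. Let $D$ denote the domain of $\mathfrak A$. There are $k\ge1$ and a polynomial-time class $M$ of ordered structures with the following property. For every $\mathfrak A$ and every linear order $<$ on $D$, if $\bar a_1,\dots,\bar a_N$ lists $D^k$ lexicographically, then
$$\mathfrak A\in Q\quad\text{iff}\quad\exists b_1\forall c_1\dots\exists b_N\forall c_N\ \ (\mathfrak A,<,B,C)\in M.\tag{$\dagger$}$$
Here the $b_i$ and $c_i$ are bits, $B=\{\bar a_i:b_i=1\}$, and $C=\{\bar a_i:c_i=1\}$.

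To see this, take a polynomial-time machine for $Q$ that alternates binary existential and universal choices. Choose $k$ so that $|D|^k$ bounds its running time whenever $|D|\ge2$. Let $M$ test whether the computation selected by the bits accepts the encoding of $(\mathfrak A,<)$. When $|D|=1$, let $M$ look up the answer in a finite table.

**The scheme.** The rules of *phase 1* guess an order.

| Antecedents | | Consequent |
|---|---|---|
| $\{First(x)\}$ | $\Rightarrow$ | $q$ |
| $\{Visit(x)\}$ | $\Rightarrow$ | $First(x)$ |
| $\{Leave(x)\}$ | $\Rightarrow$ | $Visit(x)$ |
| $\{Next(x,y)\}$ | $\Rightarrow$ | $Leave(x)$ |
| $\{Visit(y)\}$ | $\Rightarrow$ | $Next(x,y)$ |
| $\{Last(x)\}$ | $\Rightarrow$ | $Leave(x)$ |
| $\{stop\}$ | $\Rightarrow$ | $Last(x)$ |
| $\{all,\ play\}$ | $\Rightarrow$ | $stop$ |

The rules of *phase 2* run through the quantifiers of $(\dagger)$. Here $i\in\{0,1\}$, and $\bar x$ and $\bar y$ are $k$-tuples of variables.

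| Antecedents | | Consequent |
|---|---|---|
| $\{Min(\bar x),\ Choose(\bar x)\}$ | $\Rightarrow$ | $play$ |
| $\{B_i(\bar x)\}$ | $\Rightarrow$ | $Choose(\bar x)$ |
| $\{Split(\bar x)\}$ | $\Rightarrow$ | $B_i(\bar x)$ |
| $\{C_0(\bar x),\ C_1(\bar x)\}$ | $\Rightarrow$ | $Split(\bar x)$ |
| $\{Done(\bar x)\}$ | $\Rightarrow$ | $C_i(\bar x)$ |
| $\{Succ(\bar x,\bar y),\ Choose(\bar y)\}$ | $\Rightarrow$ | $Done(\bar x)$ |
| $\{Max(\bar x),\ end\}$ | $\Rightarrow$ | $Done(\bar x)$ |
| $\{accept\}$ | $\Rightarrow$ | $end$ |

The last rule of phase $j$ is its *gate* $g_j$. A *phase-$j$ atom* is a ground instance of a consequent in phase $j$.

The predicates $First,Visit,Next,Last,B_0,B_1,C_0,C_1$ are called *recorded*. Each ground atom $m$ of a recorded predicate is the consequent of exactly one ground rule, which we call $w_m$.

Next come the *reading rules*. For each recorded predicate $P$, take a new predicate $\widehat P$ and add the rules in (1) and (2). Also add the rules in (3).

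1. $\{\}\Rightarrow\neg P(\bar x)$, which is inferior to the rule with consequent $P(\bar x)$.
2. $\{\}\Rightarrow\widehat P(\bar x)$, and the superior rule $\{\neg P(\bar x)\}\Rightarrow\neg\widehat P(\bar x)$.
3. $\{\}\Rightarrow all$, and the superior rule $\{\neg Visit(x)\}\Rightarrow\neg all$.

Finally, add two Datalog programs, written with $\Rightarrow$ and using fresh auxiliary predicates.

- The program $\Pi_1$ uses $\widehat{First}$, $\widehat{Last}$, and $\widehat{Next}$ as the order relations. It defines the least tuple $Min$, the greatest tuple $Max$, and the successor relation $Succ$ of the lexicographic order.
- The program $\Pi_2$ defines $M$, with goal $accept$. It uses the same order relations. It uses $\widehat{B_1},\widehat{B_0},\widehat{C_1},\widehat{C_0}$ in place of $B,\neg B,C,\neg C$.

There are no other priorities. No ground rule is both superior to one rule and inferior to another, so the priority relation is acyclic.

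Any two ground rules with complementary consequents are comparable. So for all four algorithms, the foes of a rule are the opposing rules superior to it, and no foe can be team defeated. In particular, the rules of the two phases and of the two programs have no foes. For their consequents, only condition (1) of Definition 2.3 matters. A ground $\sigma$-literal is provable, with any history, iff it is true in $\mathfrak A$.

*Claim 1. If $\alpha g_j\in H$ then $(\alpha,H)$ proves no phase-$j$ atom.*

A proof would have to use a rule of phase $j$ other than $g_j$. Each such rule has a phase-$j$ atom as an antecedent. So the claim follows by induction on histories.

Call $H$ *clean* iff all its elements have tag $\alpha$ and none is a reading rule.

*Claim 2. Suppose $H$ is clean and $\alpha g_j\in H$. If $m$ is a recorded phase-$j$ atom, then $(\alpha,H)\vdash\widehat m$ iff $\alpha w_m\in H$. If $j=1$, then $(\alpha,H)\vdash all$ iff $\alpha w_{Visit(a)}\in H$ for every $a\in D$.*

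Let $s$ be a reading rule with antecedent $\neg m$, and let $H'=H{+}\alpha's$. The only rule for $\neg m$ is $\{\}\Rightarrow\neg m$. It does not occur in $H'$, and its only foe is $w_m$. Since $\alpha''=\alpha$,
$$(\alpha',H')\vdash\neg m\quad\text{iff}\quad\alpha w_m\notin H\ \text{ and }\ (\alpha,H'{+}\alpha w_m)\nvdash A(w_m).$$
The set $A(w_m)$ consists of one phase-$j$ atom, so the last condition holds by Claim 1. Also $\alpha's\notin H$. Hence $s$ is disabled at $(\alpha,H)$ iff $\alpha w_m\in H$.

Each of $\widehat m$ and $all$ has one supporting rule, which has no antecedents and does not occur in $H$. The foes of these rules are the superior rules in (2) and (3) respectively. Claim 2 follows.

*Claim 3. Suppose $H$ is clean and contains no rule of $\Pi_1$ or $\Pi_2$. Suppose $\alpha g_1\in H$, and if $j=2$ suppose also $\alpha g_2\in H$. Interpret each $\widehat m$ as true iff $\alpha w_m\in H$. Then an atom defined by $\Pi_j$ is provable at $(\alpha,H)$ iff it is in the least model of $\Pi_j$.*

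By Claim 2, the input literals of $\Pi_j$ have the stated values at $H$, and at every extension of $H$ by $\alpha$-tagged rules of $\Pi_j$. So a proof yields a Datalog derivation. Conversely, an atom in the least model has a derivation in which every atom is derived from atoms of strictly earlier stages. No branch of this derivation repeats a ground rule, so the history never obstructs it. This proves Claim 3.

**Evaluating $q$.** Until its gate, every rule of phase 1 has exactly one antecedent. A chain of these rules from $q$ to $g_1$ visits a non-empty sequence $a_1,\dots,a_n$ of elements of $D$. It avoids repeating a ground rule iff the $a_i$ are distinct. Its history $H$ is clean and contains $\alpha g_1$. The recorded atoms $m$ with $\alpha w_m\in H$ are exactly
$$First(a_1),\qquad Visit(a_i)\ \ (i\le n),\qquad Next(a_i,a_{i+1})\ \ (i<n),\qquad Last(a_n).$$

So $\alpha\vdash q$ iff both $all$ and $play$ are provable with some such history. By Claim 2, $all$ is provable iff $a_1,\dots,a_n$ lists all of $D$. In that case the history records a linear order $<$ on $D$.

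Fix such a history and evaluate $play$. All the antecedents of a rule are evaluated with the same history. So along the rules of phase 2 the history stays clean and free of program rules. By Claim 3, $Min$, $Succ$, and $Max$ have their intended meanings throughout. Hence the evaluation passes through $\bar a_1,\dots,\bar a_N$ in order, and no branch repeats a rule.

At $Choose(\bar a_i)$, one of the two values of $b_i$ must succeed, and $\alpha w_{B_{b_i}(\bar a_i)}$ enters the history. At $Split(\bar a_i)$, both values of $c_i$ must succeed. On the branch for $c_i$, the tagged rule $\alpha w_{C_{c_i}(\bar a_i)}$ enters the history.

When a branch passes $g_2$, its history records exactly one value of each $b_i$ and each $c_i$. By Claim 3, $accept$ is then provable iff $(\mathfrak A,<,B,C)\in M$. So $play$ is provable iff the right side of $(\dagger)$ holds. Since $(\dagger)$ holds for every order, $\alpha\vdash q$ iff $\mathfrak A\in Q$.

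**EndProofThm6.5**

## Appendix D. Proof of Theorem 6.6

**Proof of Theorem 6.6 (Principles without Histories)**

Let $\alpha\in\{\pi,\beta\}$. The principles, the examples, and the Consistency theorem named below are those of Billington (2017).

The logic has the language and the factual algorithm of PPL. It proves a formula that is not a fact by establishing evidence for it and defeating the evidence against it. So Representation and Evidence hold as they do for PPL. Decisiveness holds because the iterations of Definition 3.1 terminate. Every fact is in $Low(\alpha)$, which gives Plausible Supraclassicality.

By Theorem 6.1, $Low(\alpha)\subseteq\mathcal P(\alpha)$. The Consistency theorem says that any two members of $\mathcal P(\alpha)$ are jointly satisfiable with $Ax$. So Strong 2-Consistency and 1-Consistency hold.

Suppose $Ax\cup\{f\}\models g$. Then $R^s_d[f]\subseteq R^s_d[g]$, and $Foe(\alpha,g,r)\subseteq Foe(\alpha,f,r)$ for each $r\in R^s_d[f]$. So $f\in Low(\alpha)$ implies $g\in Low(\alpha)$. This is strong right weakening, which gives Plausible Right Weakening and Plausible Conjunction.

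If the only rule is $\{\}\Rightarrow a$, then $a\in Low(\alpha)$. After the axiom $\neg a$ is added, $R[a]=\{\}$ and so $a\notin Low(\alpha)$. This gives Non-Monotonicity. Define truth values from provability as in PPL. Before the axiom is added, $a$, $\neg a$, and any other atom have three different truth values. This gives the Included Middle Principle.

In the 3-lottery theory, $R[s_1]=R[\bigwedge\{\neg s_2,\neg s_3\}]$ consists of the two rules
$$\{\textstyle\bigwedge\{\neg s_2,\neg s_3\}\}\to s_1\quad\text{and}\quad\{s_1\}\to\textstyle\bigwedge\{\neg s_2,\neg s_3\}.$$
Neither antecedent is a fact, and each is supported only by these two rules. So neither rule, with any tag, is in the least fixed point $U=\Gamma(W)$. Hence the rule $\{\}\Rightarrow\neg s_1$ puts $\neg s_1$ in $Low(\alpha)$.

By symmetry $\neg s_2$ and $\neg s_3$ are in $Low(\alpha)$, and by strong right weakening so is $\bigvee\{s_1,s_2\}$. By Strong 2-Consistency, none of $s_1$, $s_2$, and $\bigwedge\{\neg s_1,\neg s_2\}$ is in $Low(\alpha)$. This gives Non-Conjunction, Non-Disjunction, and Non-3-Consistency.

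The Ambiguity Puzzle has the rules $\{\}\Rightarrow a$, $\{\}\Rightarrow\neg a$, $\{\}\Rightarrow b$, and $s:\{a\}\Rightarrow\neg b$. Every tagged rule without antecedents is in $W$. So $Ok(\beta',a,U,W)$ fails, while $Ok(\pi',a,U,W)$ holds because $\pi'$ has no foes. Hence $\beta's\notin U$ and $\pi's\in U$. Therefore $b\in Low(\beta)$ and $b\notin Low(\pi)$. Neither set contains $\neg b$, since the foe $\{\}\Rightarrow b$ cannot be disabled. So one algorithm blocks ambiguity and the other propagates it, which gives the Many Proof Algorithms Principle.

**EndProofThm6.6**
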